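# From Maximal Palindromes Back to Strings in MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *palindrome reconstruction* problem, we are given one palindrome length for each center of an unknown string of length $n$, and we must find a string with exactly these maximal palindromes or report that none exists. I, Inenaga, Bannai, and Takeda [SPIRE 2010] solved it sequentially in linear time. In the *Massively Parallel Computation* (MPC) model, maximal palindromes can be computed in $\mathcal O(1)$ rounds. Reconstruction, however, involves graph connectivity, which in general is conjectured to need $\Omega(\log n)$ rounds.

We give a deterministic MPC algorithm that solves palindrome reconstruction, over the smallest possible alphabet, in $\mathcal O(1)$ rounds. It uses $\mathcal O(n)$ total time and memory and $\mathcal O(n^{1-\epsilon})$ memory per machine, for any constant $\epsilon\in(0,1)$. The same technique recognizes concatenations of even palindromes in $\mathcal O(1)$ rounds and linear total memory. In contrast, for $\epsilon>2/3$, a string cannot be reconstructed from its *runs* in $o(\log n)$ rounds unless the one-versus-two-cycles conjecture (for polynomial total memory) fails.

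## 1 Introduction

A string of length $n$ has $2n-1$ centers, and Manacher's algorithm [Man75] finds the longest palindrome at each of them in $\mathcal O(n)$ time. The *palindrome reconstruction* problem asks for the converse: given $2n-1$ lengths, find a string that has them as its maximal palindromes, if there is one. I, Inenaga, Bannai, and Takeda [IIBT10] compute the lexicographically smallest such string in $\mathcal O(n)$ time. Amir and Itzhaki [AI24, Itz25] described all solutions as the colorings of a graph, proved that this string uses the fewest letters, and determined how many letters may be needed. Gawrychowski et al. [GKR+20] solve arbitrary systems of substring equations in linear time, and apply this to reconstructing a string from its runs.

We ask whether palindrome reconstruction can be done in a constant number of rounds of *Massively Parallel Computation* (MPC) [KSV10, GSZ11]. In this model, the input is spread over machines with $\mathcal O(n^{1-\epsilon})$ words of memory each, for a constant $\epsilon\in(0,1)$. In one round, every machine computes on its own data and then sends and receives at most as much data as it can store.

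There is a reason to expect a negative answer. Every palindrome forces some pairs of positions to hold equal letters, and two positions may be linked only by a long chain of such equalities. Following long chains appears to be hard in MPC. The *one-versus-two-cycles conjecture* (see [NS22]) states that no algorithm distinguishes one cycle on $n$ vertices from two cycles on $n/2$ vertices in $o(\log n)$ rounds, for any constant $\epsilon\in(0,1)$, even with polynomial total memory. Minimizing the alphabet adds a graph coloring problem on top of this.

**State of the Art.** Gilbert et al. [GHSS23] find a longest palindrome in $\mathcal O(1)$ rounds, and Pissis [Pis25] finds all maximal palindromes in $\mathcal O(1)$ rounds with $\mathcal O(n)$ total time and memory. Both algorithms are randomized and assume $\epsilon\le 0.5$. Charalampopoulos, Gorbachev, Kociumaka, and Pissis [CGKP26, Theorem 1.6] compute all maximal palindromes deterministically, in $\mathcal O(1)$ rounds and $\mathcal O(n)$ total memory, for every constant $\epsilon\in(0,1)$.

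We know of no parallel algorithm designed for reconstruction. General connectivity algorithms find the forced equalities in $\mathcal O(\log n)$ rounds. Constant-round connectivity is known for embedded planar graphs [HT23, CZ24], but our input provides no such embedding.

**Our Contributions and Paper Organization.** We solve palindrome reconstruction over the smallest alphabet deterministically, in $\mathcal O(1)$ rounds and optimal $\mathcal O(n)$ total time and memory, for every constant $\epsilon\in(0,1)$ (Theorem 3.7). The idea is to arrange the equalities so that following a chain amounts to folding a line repeatedly. A fold never increases a distance. A chain can therefore be followed approximately and then refined, and nearby chains can share their work.

We obtain three further results.

- The lexicographically smallest solution can be found in $\mathcal O(1)$ rounds with $\mathcal O(n^{1+\gamma})$ total time and memory, for any constant $\gamma>0$ (Corollary 3.8).
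- The *even palstars* of Knuth, Morris, and Pratt [KMP77] can be recognized and factorized in $\mathcal O(1)$ rounds with $\mathcal O(n)$ total memory (Corollary 3.9). The parallel algorithm of Crochemore and Rytter [CR90] takes polylogarithmic time on a PRAM.
- Under the conjecture above, reconstruction from runs has no $o(\log n)$-round algorithm for $\epsilon>2/3$ (Theorem 4.1). Thus two problems that both take linear sequential time behave differently in MPC.

Section 2 fixes notation, Section 3 gives the algorithms, Section 4 gives the lower bound, and Section 5 lists open questions.

## 2 Basics

**Strings.** We write $S=S[0]\cdots S[n-1]$, and $S[i..j]$ for the fragment from position $i$ to position $j$. A *palindrome* is a string, possibly empty, that equals its reverse. The *centers* are $0,\frac12,1,\dots,n-1$. We assume that $n$ exceeds a sufficiently large constant.

**Arrays.** We describe the palindrome required at center $c$ by its right endpoint $r(c)$. Its left endpoint is $\ell(c)=2c-r(c)$. An *array* is an integer-valued function $r$ on the centers with
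$$\lfloor c\rfloor\le r(c)\le\min(n-1,2c).$$
Inputs violating these inequalities are rejected at once.

A pair of positions $(i,t)$ with $i\le t$ is *matched* if $t\le r(\frac{i+t}2)$. A string $S$ *realizes* $r$ if $S[i..t]$ is a palindrome exactly for the matched pairs $(i,t)$.

We call $r$ *closed* if, whenever $(i,t)$ and $(j,t)$ are matched and $i<j<t$, the pair $(i,i+t-j)$ is matched too. Every realizable array is closed, because a palindromic suffix of a palindrome is also its prefix.

**Fact 2.1** ([AI24]). *Every realizable array has a realization with at most $\log_2(n-1)+2$ distinct letters.*

**MPC Primitives.** Words have $\mathcal O(\log n)$ bits, and $s=\lceil n^{1-\epsilon}\rceil$. We call a task *cheap* if it can be done deterministically in $\mathcal O(1)$ rounds, with $\mathcal O(n)$ total time and memory and $\mathcal O(s)$ memory per machine. Hidden constants may depend on $\epsilon$.

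**Fact 2.2** (cf. [GSZ11]). *On $\mathcal O(n)$ records of $\mathcal O(1)$ words, the following are cheap: prefix products under a constant-time associative operation; sorting by integer keys bounded by $n^{\mathcal O(1)}$; answering $\mathcal O(n)$ table lookups; and summing values by key.*

To sort in linear time, use radix sort in base $\lceil\sqrt s\rceil$. In each of the $\mathcal O(1)$ passes, the machines count their digits, and a prefix sum over the counters gives the ranks. Lookups and sums by key reduce to sorting and prefix products.

We also use Goodrich's deterministic comparison sort [Goo99]. It sorts $m\le n$ items in $\mathcal O(1)$ rounds with $\mathcal O(m\log m)$ operations on items, provided that a machine holds $n^{\Omega(1)}$ items.

## 3 The Algorithms

**Combinatorial Insights.** Let $C$ be a set of centers, called *creases*, that contains $0$ and $n-1$. For a position $x>0$, let
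$$g(x)=2c-x,\qquad\text{where $c$ is the largest crease smaller than $x$.}$$
If $g(x)\ge0$ for all $x>0$, then $g$ is the parent function of a tree rooted at $0$. We call it the *fold tree* of $C$. One may picture a strip of paper folded through all its layers at each crease, from right to left (cf. [ABD+04]).

Every node counts as its own ancestor. For a crease $c$, let $A_c(x)$ be the nearest ancestor of $x$ that is at most $c$.

**Lemma 3.1.** *In a fold tree, $|A_c(x)-A_c(y)|\le|x-y|$ for all creases $c$ and positions $x,y$.*

*Proof.* The map $A_{n-1}$ is the identity. Let $c<c'$ be consecutive creases and let $z=A_{c'}(x)$. If $z\le c$, then $A_c(x)=z$. Otherwise $c<z\le c'$, so $A_c(x)=g(z)=2c-z$. Hence $A_c$ is $A_{c'}$ followed by $z\mapsto\min(z,2c-z)$, and this last map increases no distance. ∎

We now attach fold trees to an array $r$. For a position $t$, let $m(t)\le t$ be the smallest center $c$ with $r(c)\ge t$. The function $m$ is nondecreasing, and its values are the centers at which $r$ attains a new strict maximum. Position $t$ is *free* if $m(t)=t$, that is, if no pair $(i,t)$ with $i<t$ is matched.

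A *hinge* for a free position $t>0$ is a center $h$ with $t/2\le h<t$ and $r(h)\ge t-1$. The center $t-\frac12$ is always a hinge. We will use two different choices of hinges.

**Lemma 3.2.** *Choose a hinge $h(t)$ for every free $t>0$. Let $C$ consist of these hinges, the values of $m$, and $n-1$. Then (1) $g(t)=2h(t)-t$ for every free $t>0$, and (2) $(g(x),x)$ is matched for every non-free $x$. In particular, $C$ has a fold tree.*

*Proof.* Every free $t>0$ satisfies $m(t-1)\le h(t)<t=m(t)$. As $m$ is nondecreasing, no value of $m$ and no other chosen hinge lies strictly between $h(t)$ and $t$. This proves (1).

Let $x$ be non-free and let $c$ be the largest crease below $x$. Then $m(x)\le c$. If $c$ is a value of $m$, then $r(c)\ge r(m(x))\ge x$. Otherwise $c=h(t)$ for some free $t$. Since $t$ is a crease above $c$ and $t\ne x$, we have $x\le t-1\le r(c)$. In both cases $x\le r(c)\le 2c$, which proves (2). ∎

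Take the hinges $h(t)=t-\frac12$, and let $X[x]$ be the nearest free ancestor of $x$. We view $X$ as a string whose letters are the free positions. Letter $t$ first occurs at position $t$. For example, the array of `abbacab` has free positions $0,1,4$ and gives $X=0110401$.

The next three lemmas adapt sequential arguments from [Man75, IIBT10, AI24] to this string.

**Lemma 3.3.** *If $r$ is closed, then $X[i]=X[t]$ for every matched pair $(i,t)$. If $r$ is realizable, then $X$ realizes $r$, and every realization is a letter-by-letter image of $X$.*

*Proof.* We use induction on $t$. Let $(i,t)$ be matched with $i<t$. Then $t$ is not free. For $j=g(t)$, the pair $(j,t)$ is matched and $X[j]=X[t]$.

It remains to show $X[i]=X[j]$ when $i\neq j$. The argument is symmetric in $i$ and $j$, so let $i<j$, and put $u=i+t-j$. The pair $(i,u)$ is matched because $r$ is closed. The positions $u$ and $j$ lie strictly between $i$ and $t$ and are symmetric about $\frac{i+t}2$, so they too form a matched pair. By induction, $X[i]=X[u]=X[j]$.

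Let $S$ realize $r$. Lemma 3.2(2) gives $S[x]=S[X[x]]$, so $S$ is a letter-by-letter image of $X$. Thus every palindromic fragment of $X$ is palindromic in $S$. The converse follows from the first claim. ∎

It therefore suffices to test the single candidate $X$. For a center $c>0$, let $c^*$ be the leftmost center maximizing $r$ among the centers below $c$, and let $c'=2c^*-c$.

**Lemma 3.4.** *The string $X$ realizes $r$ if and only if the following hold:*

1. *$X[t]=X[2m(t)-t]$ for every position $t$;*
2. *$\min(r(c),r(c^*))-c\le r(c')-c'$ for every center $c$ with $0<c<r(c^*)$;*
3. *$X[\ell(c)-1]\ne X[r(c)+1]$ whenever both positions exist.*

*Proof.* Conditions 1 and 3 are clearly necessary. For condition 2, take the part of the palindrome at $c$ that is symmetric about $c$ and lies inside the palindrome at $c^*$. Its reflection about $c^*$ is a palindrome at $c'$.

Conversely, we show by induction on $c$ that $X[t]=X[2c-t]$ for $c<t\le r(c)$. If $t>r(c^*)$, then $m(t)=c$ and condition 1 applies. Otherwise both positions lie in $[\ell(c^*),r(c^*)]$. Their reflections about $c^*$ are $c'\pm(t-c)$, which lie in $[\ell(c'),r(c')]$ by condition 2. The induction hypothesis for $c^*$ and $c'$ gives the equality. Finally, condition 3 says that all these palindromes are maximal. ∎

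Suppose that $X$ realizes $r$. Two distinct letters $a,a'$ *conflict* if $aPa'$ or $a'Pa$ occurs in $X$ for some palindrome $P$. A letter-by-letter image of $X$ keeps all palindromes of $X$, and it keeps the maximal ones maximal exactly when conflicting letters stay distinct. So the realizations of $r$ correspond to the proper colorings of the conflict graph, which is the restriction graph of [AI24].

For a position $t$, define
$$N(t)=\{X[i]: i<t \text{ and } X[i+1..t-1]\text{ is a palindrome}\}.$$

**Lemma 3.5.** *Let $X$ realize $r$. For every free $t$, the set $N(t)$ is a clique of the conflict graph and consists of exactly the smaller letters that conflict with $t$. Moreover,*
$$N(t)=\{X[\ell(c)-1]: r(c)=t-1,\ \ell(c)>0\}.$$

*Proof.* Consider any position $t$, free or not, and distinct $a,a'\in N(t)$. Then $X[0..t-1]$ has suffixes $aP$ and $a'P'$ with palindromes $P,P'$, say $|P|>|P'|$. Since $P$ ends with $a'P'$, it starts with $P'a'$. So $aP'a'$ occurs within $X[0..t-1]$. In particular, $N(t)$ is a clique.

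For free $t$, the letters in $N(t)$ are smaller than $t$ and conflict with it. Conversely, let $a<a'$ conflict, and take a witnessing fragment with the smallest right endpoint $t$. If $t$ were not free, both letters would be in $N(t)$, and the first paragraph would give an earlier witness. So $t$ is free, and $X[t]=t$ exceeds all earlier letters. Hence $t=a'$ and $a\in N(a')$.

The formula holds because a palindrome that ends at $t-1$ cannot be extended by the new letter $t$. ∎

**Fold Trees in MPC.** The following lemma is our main tool. Its proof first traces a few paths at a high cost per path. It then uses these paths to split the tree into pieces that fit on single machines.

**Lemma 3.6.** *Given the creases of a fold tree, the following tasks are cheap:*

1. *given node labels of $\mathcal O(1)$ words and a constant-time associative operation, computing for every node the product of the labels on its path to the root;*
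2. *computing an Euler tour, that is, the entry and exit times of a depth-first traversal.*

*Proof.* Let $b=\lfloor s^{1/10}\rfloor$ and $w=b^4$. We maintain a partition of the positions $1,\dots,n-1$ into $\mathcal O(n/w)$ *blocks* $(d,d']$, where $d$ and $d'$ are creases. For $x\in(d,d']$, we store its *exit* $e(x)=A_d(x)$ and the product $\alpha(x)$ of the labels from $x$ up to, but excluding, $e(x)$.

The initial boundaries are $n-1$ and, for each multiple $u$ of $w$ in $[0,n-1)$, the largest crease at most $u$ and the smallest crease above $u$. Each block either lies between consecutive creases, in which case $e=g$, or has at most $w$ positions and is processed on one machine.

A *phase* merges every $b$ consecutive blocks into a *superblock*, padding the last one with empty blocks. After $\mathcal O(\log_b n)=\mathcal O(1)$ phases, one block remains and all exits are $0$. Multiplying by the root's label then completes task 1. We implement a phase in three steps.

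Consider a superblock with boundaries $d_0\le\dots\le d_b$. The *trajectory* of a position $x$ in it is $x_i=A_{d_i}(x)$ for $0\le i\le b$. We have $x_b=x$ and $x_{i-1}=f_i(x_i)$, where
$$f_i(y)=\begin{cases}y&\text{if }0\le y\le d_{i-1},\\ e(y)&\text{if } d_{i-1}<y\le d_i.\end{cases}$$
Extend $f_i$ to all integers by first moving the argument to the nearest point of $[0,\lfloor d_i\rfloor]$. One value of $f_i$ costs one lookup, and $f_i$ increases no distance by Lemma 3.1.

*Step 1: tracing a few trajectories.* Suppose that we know estimates $y_i$ with $|y_i-x_i|\le R$ for all $i$, where $R$ is a power of $b$. We start with $y_i=0$ and $n\le R<bn$.

If $R\ge b^2$, let $\rho=R/b^2$. For all $i$ at once, look up $f_i$ at every multiple of $\rho$ within distance $2R$ of $y_i$. This takes $\mathcal O(b^3)$ lookups. Then put $y'_b=x$ and compute locally, for $i=b,\dots,1$,
$$z_i=\rho\lfloor y'_i/\rho\rfloor,\qquad y'_{i-1}=f_i(z_i).$$
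Rounding adds at most $\rho$ to the error, and $f_i$ adds nothing. By induction,
$$|y'_{i-1}-x_{i-1}|\le|z_i-x_i|\le(b-i+1)\rho\le R/b.$$
In particular $|z_i-y_i|\le 2R$, so $f_i(z_i)$ was among the values looked up. We can now replace $y_i$ by $y'_i$ and $R$ by $R/b$.

After $\mathcal O(1)$ repetitions, $R\le b$. We then look up $f_i$ at all integers within distance $R$ of $y_i$ and follow the trajectory exactly. One trajectory thus costs $\mathcal O(1)$ rounds and $\mathcal O(b^3)$ time and memory. Hence tracing $\mathcal O(n/b^4)$ trajectories in parallel is cheap.

*Step 2: sorting all positions by their coarse trajectories.* For an offset $\delta\in\{0,w,2w,\dots,b^9-w\}$, divide the integers into *cells* by $\operatorname{cell}(y)=\lfloor(y+\delta)/b^9\rfloor$. The *itinerary* of $x\in(d_{j-1},d_j]$ is the index of its superblock followed by
$$\operatorname{cell}(x_1),\dots,\operatorname{cell}(x_j).$$
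Its last entry is $\operatorname{cell}(x)$.

Cut the blocks into $\mathcal O(n/w)$ *windows* of at most $w$ consecutive positions, and trace the first position $z$ of every window. A window is *split* if, for some $1\le i\le b$, the interval $[z_i-w,z_i+w]$ meets two cells. By Lemma 3.1, all positions of an unsplit window have the same itinerary.

We choose $\delta$ by the shifting argument of [HM85]. Each $z_i$ causes a split for at most two of the $b^5$ offsets. So some offset splits at most a $2/b^4$ fraction of the windows, and we find it by counting the splits for each offset. The split windows then contain $\mathcal O(n/b^4)$ positions, which we trace individually.

All itineraries are now described by $\mathcal O(n/b^4)$ records of $\mathcal O(b)$ words, one for each unsplit window and one for each remaining position. We sort these records lexicographically, with proper prefixes first. Comparison sorting takes $\mathcal O((n/b^3)\log n)=\mathcal O(n)$ time. Expanding the records lists all positions in order of their itineraries.

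*Step 3: updating all exits.* Let $F$ be the forest in which $e(x)$ is the parent of $x$ whenever the two lie in the same superblock. If $y$ is the parent of $x$ in $F$, then $y$ lies in an earlier block, say the $j$-th, and $y_i=x_i$ for $i\le j$. So the itinerary of $y$ is a proper prefix of that of $x$.

Cut the sorted list into *chunks* of $b^{10}\le s$ positions and give each chunk to one machine. If $z$ is the first position of a chunk, its machine also receives the data of all positions in the cells named in the itinerary of $z$. These are at most $b\cdot b^9$ further positions, so the total size is $\mathcal O(n)$.

We claim that the machine holds every $F$-ancestor $y$ of every $x$ in its chunk. If $y$ is outside the chunk, it precedes $x$ in the list and hence precedes $z$. The itinerary of $z$ then lies lexicographically between those of $y$ and $x$. Since the itinerary of $y$ is a prefix of that of $x$, it is also a prefix of that of $z$. So $\operatorname{cell}(y)$ is named in the itinerary of $z$, which proves the claim.

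The machine converts pointers to local addresses by radix sort and marks the $F$-ancestors of its chunk. Roots of $F$ keep their values. For the other marked nodes it computes, from the top down and in linear time,
$$e_{\rm new}(x)=e_{\rm new}(e(x)),\qquad \alpha_{\rm new}(x)=\alpha(x)\cdot\alpha_{\rm new}(e(x)).$$
This completes the phase.

*The Euler tour.* Take integer labels under addition and ignore the root. Phase $i$ multiplies the vector $\alpha$ by the ancestor matrix $M_i$ of its forest $F$. The initialization multiplies the labels by the ancestor matrix $M_0$ of the forest inside the initial blocks. So if there are $H$ phases, the ancestor matrix of the fold tree is $M_H\cdots M_0$, and its subtree sizes are the entries of $M_0^{\mathsf T}\cdots M_H^{\mathsf T}\mathbf 1$.

Multiplying by $M_i^{\mathsf T}$ sums a vector over descendants in $F$. Each machine holds all ancestors of its chunk, so it computes that chunk's contribution from the bottom up. The contributions are then summed by key. For $M_0^{\mathsf T}$, each block is small or has no edges. Thus subtree sizes are cheap.

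Label the root with $0$, and every other node with one plus twice the total size of the subtrees of its smaller siblings. Task 1 with addition gives the entry times. The exit time of $x$ is its entry time plus $2\operatorname{size}(x)-1$. ∎

**The Algorithms.** Given $r$, we compute $m$, the free positions, and the centers $c^*$ by prefix maxima and lookups. We label each free position with itself and all other positions with a blank. Lemma 3.6(1), with the operation that keeps the first non-blank label, gives $X$. We test the conditions of Lemma 3.4 with $\mathcal O(n)$ lookups. If one fails, then $r$ is not realizable, by Lemma 3.3. Otherwise $X$ is a realization with the largest possible number of letters.

It remains to color the conflict graph optimally. We compute the sorted sets $N(t)$ for free $t$ by the formula in Lemma 3.5. Each center contributes to at most one set, so their total size is below $2n$. Let $K(t)=N(t)\cup\{t\}$ and $k=\max_t|K(t)|$, where $t$ ranges over the free positions. As $K(t)$ is a clique, every realization needs at least $k$ letters. Fact 2.1 gives $k\le\log_2 n+2$.

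For free $t>0$, let $p(t)=\max N(t)$. This is defined because $X[t-1]\in N(t)$. Lemma 3.5 gives
$$N(t)\subseteq K(p(t)).$$
We need an Euler tour of the tree with parent function $p$, and we obtain it by folding a second time.

By Lemma 3.5, there is a center $h(t)$ with $r(h(t))=t-1$ and $X[2h(t)-t]=p(t)$. It is a hinge for $t$. In the fold tree with these hinges, Lemma 3.2 shows that a non-free position has the same letter of $X$ as its parent, while the parent of a free $t>0$ has the letter $p(t)$. So the nearest free proper ancestor of $t$ is $p(t)$. Restricting the tour from Lemma 3.6(2) to the free positions gives the tour we need.

We now color by permuting colors between overlapping cliques, a standard device for chordal graphs (cf. [NNS89]). Walk along the tour with a list $Z$, initially $(0,1,\dots,k-1)$.

- On entering $t$, let $j=|N(t)|$, and let $\rho_0<\dots<\rho_{j-1}$ be the zero-based ranks in $K(p(t))$ of the elements of $N(t)$. For $i=0,\dots,j-1$, swap $Z[i]$ and $Z[\rho_i]$. Then give $t$ the color $Z[j]$. At the root, $j=0$.
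- On leaving $t$, undo these swaps in reverse order.

Since $\rho_i\ge i$, no swap before the $i$-th touches entry $\rho_i$, and no later swap touches entry $i$. By induction, just after we enter $t$, the list $Z$ starts with the colors of the elements of $K(t)$ in order. As $Z$ is a permutation, the color of $t$ differs from all colors on $N(t)$. By Lemma 3.5, we obtain a proper coloring with $k$ colors.

The walk is a sequence of $\mathcal O(n)$ swaps and reads whose indices do not depend on $Z$, so we can write it down by lookups and prefix sums. We divide it among $\mathcal O(n/s)$ machines, and each composes its own swaps in $\mathcal O(s+k)$ time. Prefix products of these $\mathcal O(n/s)$ permutations, over a tree of fan-in $\Theta(s/k)$, tell each machine its initial $Z$. Each machine then replays its part. Finally, we replace every letter of $X$ by its color. All these steps are cheap, which proves our main result.

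**Theorem 3.7.** *Let $\epsilon\in(0,1)$ be a constant. A deterministic MPC algorithm decides in $\mathcal O(1)$ rounds whether a given array describes the maximal palindromes of a string of length $n$. If so, it outputs one such string with the fewest distinct letters and one with the most. It uses $\mathcal O(n)$ total time and memory and $\mathcal O(n^{1-\epsilon})$ memory per machine.*

With slightly larger resources, we can output the same string as the sequential algorithm of [IIBT10].

**Corollary 3.8.** *For constants $\epsilon\in(0,1)$ and $\gamma>0$, the lexicographically smallest realization over $\{0,1,\dots\}$ of a realizable array can be computed deterministically in $\mathcal O(1)$ rounds, with $\mathcal O(n^{1+\gamma})$ total time and memory and $\mathcal O(n^{1-\epsilon})$ memory per machine.*

*Proof.* This realization gives each free $t$ the smallest color absent from $N(t)$. Let $L_\theta$ be the set of letters with color below $\theta$. The colors on the clique $N(t)$ are distinct, so
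$$t\in L_\theta\iff|N(t)\cap L_\theta|<\theta.$$

Let $D=\lceil\eta\log_2 n\rceil$ for a small constant $\eta>0$. Suppose that $L_\theta$ is known, and let $\theta<\theta'\le\theta+D$. Call $K(t)\cap(L_{\theta'}\setminus L_\theta)$ the *state* of $t$, and encode it by ranks in $K(t)$. It has at most $D$ elements out of at most $\log_2n+2$. Hence there are $Q=n^{\mathcal O(\eta\log(1/\eta))}$ possible states.

Since $N(t)\subseteq K(p(t))$, the displayed rule for $\theta'$ determines the state of $t$ from that of $p(t)$. In the second fold tree, label each free $t>0$ with the table of this function, using arbitrary values on inputs that would produce more than $D$ elements. Label the root with the constant function giving its state, and all other nodes with the identity. Composing the labels along the paths to the root gives all states, and hence $L_{\theta'}$.

We treat the $D$ values of $\theta'$ together, so a label has $DQ$ words. Choose $\eta$ so that $DQ\le\min(\sqrt s,n^{\gamma/2})$, and run Lemma 3.6(1) with $s/(DQ)$ in place of $s$. This costs $nQ\log^{\mathcal O(1)}n=\mathcal O(n^{1+\gamma})$ time and memory. Starting from $L_0=\emptyset$, we finish after $\lceil k/D\rceil=\mathcal O(1)$ such stages. ∎

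Folding also helps when the string is given. An *even palstar* is a concatenation of zero or more even-length palindromes. A nonempty one is *prime* if it is not a concatenation of two nonempty even palstars.

**Corollary 3.9.** *Let $\epsilon\in(0,1)$ be a constant. Given a string $S$ of length $n$ over a polynomially bounded integer alphabet, we can compute labels $\lambda(0),\dots,\lambda(n)$ such that, for all $i\le j$, the fragment $S[i..j-1]$ is an even palstar if and only if $\lambda(i)=\lambda(j)$. The algorithm is deterministic and uses $\mathcal O(1)$ rounds, $\mathcal O(n)$ total memory, and $\mathcal O(n^{1-\epsilon})$ memory per machine.*

*Proof.* Compute the maximal palindromes of $S$ by [CGKP26, Theorem 1.6]. Define an array $r$ on the $n+1$ positions $0,\dots,n$ as follows. For integer $c$, let $r(c)=c+\rho$, where $\rho$ is largest such that $S[c-\rho..c+\rho-1]$ is a palindrome. For other $c$, let $r(c)=\lfloor c\rfloor$.

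A pair $(i,j)$ is matched exactly when $S[i..j-1]$ is an even palindrome, so $r$ is closed. Let $\lambda$ be the string $X$ of this array. By Lemmas 3.2 and 3.3, $\lambda(i)=\lambda(j)$ holds exactly when a chain of matched pairs joins $i$ and $j$.

If $U$ and $UV$ are even palstars, then so is $V$ [KMP77, Section 6]. By reversal, if $V$ and $UV$ are even palstars, then so is $U$. Hence "the fragment between $i$ and $j$ is an even palstar" is an equivalence relation. It is generated by the matched pairs, which proves the claim. ∎

The factorization of such a fragment into primes is obtained by cutting it at all positions with label $\lambda(i)$.

## 4 A Lower Bound for Runs

An integer $p>0$ is a *period* of a fragment if any two of its letters at distance $p$ are equal. A *run* of $S$ is a triple $(i,j,p)$ such that $S[i..j]$ has smallest period $p$, has length at least $2p$, and cannot be extended in either direction with period $p$. Runs impose translations where palindromes impose reflections. We show that these translations can carry out arbitrary permutations.

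**Theorem 4.1.** *Let $\epsilon\in(2/3,1)$ be a constant, and assume the one-versus-two-cycles conjecture. Consider the task of finding, given $n$ and the runs of some string of length $n$, a string of length $n$ with the same runs, over any alphabet. No MPC algorithm with $\mathcal O(n^{1-\epsilon})$ memory per machine and polynomial total memory solves it in $o(\log n)$ rounds.*

*Proof.* Let $G$ be one cycle on $q$ vertices or two cycles on $q/2$ vertices each. Number its incident vertex-edge pairs $1,\dots,2q$. Changing the vertex of a pair is a product of $q$ disjoint transpositions, and so is changing the edge. Their composition $\pi$ advances each pair one step along its cycle. Thus $\psi=\pi^{q/2}$ fixes $1$ exactly when $G$ has two cycles.

Let $U[0..2q]$ consist of distinct letters. Conjugating the transposition $(0\ 1)$ by $\psi$ gives an explicit list of $\mathcal O(q^2)$ transpositions whose net effect is to swap places $0$ and $\psi(1)$. Follow this list by a swap of places $0$ and $1$. Applied to $U$, the whole list leaves $U[0]$ in place $0$ if $G$ has two cycles, and leaves $U[1]$ there otherwise.

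We build a string $T$ that starts with $U$ and, after each move, ends with a rearrangement of $U$, called the *register*. A *move* on the register $Z=VPQ$ takes a new letter $\#$ and appends
$$\#Z\#Z,\qquad\text{then}\qquad PQP,\qquad\text{then}\qquad VPQPQPV.$$
These three steps complete the fragments $(Z\#)^2Z$, $(PQ)^2P$, and $(VPQPQP)^2V$. The new register is $QPV$.

With $P$ empty, a move rotates the register. Three moves exchange two adjacent factors:
$$APQB\to BAPQ\to QPBA\to AQPB.$$
Two such exchanges perform a transposition. So $\mathcal O(q^2)$ moves carry out our list. Each appends $\Theta(q)$ letters, and $n=|T|=\mathcal O(q^3)$.

Let $Y$ have the same length and runs as $T$. By the periodicity lemma [FW65], a fragment with period $p$ and length at least $2p$ lies in a run whose period divides $p$. Hence the three fragments of each move have their indicated periods in $Y$ as well, and each move rearranges the register of $Y$ as it does that of $T$. Also $Y[0]\ne Y[1]$, since no run of period $1$ covers these two positions. Therefore the last register of $Y$ starts with $Y[0]$ exactly when $G$ has two cycles.

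It remains to compute the runs of $T$ without computing $T$. Each $\#$ occurs exactly twice, at distance $2q+2$. A run containing one therefore has period $2q+2$ and length below $3(2q+2)$. A fragment without any $\#$ has length $\mathcal O(q)$. So all runs have length $\mathcal O(q)$.

Two positions at distance $\mathcal O(q)$ are covered by $\mathcal O(1)$ consecutive moves and the register preceding them. In $\mathcal O(1)$ copy steps, each position is traced to a $\#$ or to a place in that register. The register's letters are distinct, so $\mathcal O(1)$ lookups in the list of moves decide whether the two positions hold equal letters. Whether a triple $(i,j,p)$ with $j-i=\mathcal O(q)$ is a run is a Boolean formula in such equalities, of constant depth and polynomial size. We evaluate all these formulas in $\mathcal O(1)$ rounds with polynomial total memory.

An algorithm as in the statement would thus distinguish the two cases for $G$ in $o(\log q)$ rounds with $\mathcal O(q^{3(1-\epsilon)})$ memory per machine. Since $3(1-\epsilon)<1$, this contradicts the conjecture. ∎

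## 5 Concluding Remarks

Together with [Pis25, CGKP26], Theorem 3.7 shows that one can pass from a string to its maximal palindromes, and from these back to a string realizing them, in constant rounds and linear memory. We leave two questions open.

- Can an *arbitrary* set of constraints "this fragment is a palindrome" be solved over the largest alphabet in $\mathcal O(1)$ rounds? Lemma 3.3 needs the array to be closed.
- Can the lexicographically smallest realization be found in $\mathcal O(1)$ rounds with $\mathcal O(n)$ total time and memory?
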